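# CONFIDENCE INTERVALS FOR CONDITIONAL QUANTILES WHEN INDIVIDUAL RESPONSE CURVES ARE CONCAVE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Each subject has its own concave response curve, observed at one value of a scalar covariate that is independent of the curve. The conditional mean is then concave, but a conditional quantile curve can be any Lipschitz function. We construct a confidence interval for a conditional quantile at an interior point that is valid in finite samples under this model alone. No bandwidth or smoothness constant has to be supplied. If the design density is bounded below and the responses have moments of all orders, its length is $O_P(n^{-2/5})$ outside an arbitrarily small proportion of covariate values and quantile levels. This needs no smoothness and no conditional density. At a given point and level the length is $O_P(n^{-s/(2s+1)})$ if, in addition, the conditional distribution function grows linearly at the quantile and the second differences of the *mean* are $O(h^s)$, $s>1$. These orders cannot be improved.

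*AMS Subject Classifications:* 62G15, 62G08, 62G20.

*Keywords and Phrases:* conditional quantile, concave response, nonseparable model, adaptive confidence interval, finite-sample coverage, bootstrap.

## 1. INTRODUCTION

Let $G(z|x)$ be the conditional distribution function (d.f.) of a real response $Z$ given a real covariate $X=x$, and let

$$\xi_p(x)=\inf\{z:G(z|x)\ge p\},\qquad 0<p<1. \tag{1.1}$$

Gangopadhyay and Sen (1988) studied bootstrap intervals for $\xi_p(x_0)$ based on the $k$ nearest neighbors of $x_0$, with $k$ somewhat smaller than $n^{4/5}$. They did not reach the length $n^{-2/5}$, because at that order the bias involves the unknown derivative $\partial^2G/\partial x^2$.

Later work treats the bias in two ways. The first keeps a smoothness assumption on $G(z|\cdot)$ or on $\xi_p$; see Fan and Liu (2016), Goldman and Kaplan (2017), Horowitz and Krishnamurthy (2018), and Bugni, Canay and Kim (2026). Uniform coverage at the optimal rate is possible when a bound on a derivative is supplied (Armstrong and Kolesár, 2020), but the data cannot replace such a bound (Low, 1997). The second way uses a shape restriction. For a concave regression function, Dümbgen (2003) and Cai, Low and Xia (2013) obtain valid bands and intervals that adapt to the local smoothness. Dümbgen (2007) treats a median curve that is itself convex.

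The reasons for expecting concavity, such as diminishing returns to an input or a dose, usually concern the individual subject (Manski, 1997). They lead to the model

$$Z_i=\Phi_i(X_i), \tag{1.2}$$

where the $\Phi_i$ are independent and identically distributed (i.i.d.) concave curves, independent of the covariates. An additive error can be absorbed in $\Phi_i$. Concavity passes to the mean $m(x)=E\Phi_i(x)$. It does not pass to quantiles, because the curves may cross. Even when every $\Phi_i$ is a straight line, $\xi_p$ can be any Lipschitz function. Neither of the two approaches then yields $n^{-2/5}$, and the usual rate for a Lipschitz curve is $n^{-1/3}$.

We show that concavity of the individual curves is nevertheless enough. One interval has guaranteed coverage under (1.2) for every sample size and design. Under a lower bound on the design density and moment conditions, its length is of order $n^{-2/5}$ at most pairs $(x_0,p)$, whatever the conditional distributions are. If also $G(\cdot|x_0)$ grows linearly at the quantile, the length adapts to the smoothness of the mean, however rough the quantile curve is. For straight lines, (1.2) is the random coefficient model, where work has concentrated on the density of the coefficients (Beran, Feuerverger and Hall, 1996; Holzmann and Meister, 2020).

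The method is to smooth the indicator of $\{Z>\theta\}$ and split it into dyadic pieces. Responses close to $\theta$ are averaged over very few neighbors of $x_0$, and responses far from $\theta$ over many. The main step is that the resulting functionals can be made to lie above and below the smoothed indicator *for each concave curve separately*.

Several ingredients are borrowed. Pairs of kernels whose biases have known signs appear in Dümbgen (2003) and Cai, Low and Xia (2013), and our bandwidth rule resembles that of the latter paper. Smoothing in both variables is used by Yu and Jones (1998). Telescoping sums with a different sample size for each term are familiar from multilevel Monte Carlo (Giles, Nagapetyan and Ritter, 2015). The design weights are those of Gasser and Müller (1979).

Section 2 defines the interval and states the theorems. Section 3 proves the bounds for a single curve and deduces coverage. Section 4 contains the other proofs, and Section 5 some remarks.

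## 2. THE MAIN RESULTS

We take the sample size to be $2n$ and scale the covariate so that it lies in $\mathcal X=[-3,3]$. Let $x_0\in[-1,1]$ and $p,\alpha\in(0,1)$. Write $G(z)=P\{\Phi(x_0)\le z\}$ and $\xi_0=\xi_p(x_0)$. Coverage uses only the first of the following conditions.

[A0] Relation (1.2) holds, where $\Phi_1,\dots,\Phi_{2n}$ are i.i.d. copies of a random real concave function $\Phi$ on $\mathcal X$, independent of $(X_1,\dots,X_{2n})$.

[A1] The $X_i$ are i.i.d., with density at least $1/M$ on $\mathcal X$.

[A2] $\sup_{x\in\mathcal X}E|\Phi(x)|^\nu\le M_\nu<\infty$ for every $\nu\ge1$.

[A3] $M^{-1}\min(|z-\xi_0|,1)\le|G(z)-p|\le M|z-\xi_0|$ for all $z$.

Condition [A3] holds for some $M$ whenever $G$ has a finite positive derivative at $\xi_0$.

In the construction and the proofs we translate the covariate so that $x_0=0$. The curves are then defined on an interval containing $[-2,2]$. For concave $\phi$, put

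$$D_\phi(h)=2\phi(0)-\phi(h)-\phi(-h).$$

This is nonnegative and convex in $h$, so $D_\phi(h)/h$ is nondecreasing. Define

$$K^-=\tfrac12\,1_{[-1,1]},\qquad K^+=4\cdot1_{[0,1/2]}-1_{[0,1]},\qquad Q=2\cdot1_{[-1,1]}-1_{[-2,2]},$$

and $Q_h\phi=h^{-1}\int Q(x/h)\phi(x)\,dx$. For concave $\phi$ we have $Q_h\phi=\int_1^2D_\phi(hu)\,du-\int_0^1D_\phi(hu)\,du$, and hence

$$D_\phi(h)\le Q_h\phi\le D_\phi(2h). \tag{2.1}$$

The interval is built in three steps.

*(i) Weight functions.* Fix an integer $q\ge2$ and let $\gamma=1/(4q)$. Let $\mathcal H_q$ be the set of numbers $h=4^J/n$, with $J$ an integer, such that $n^{-1/2}\le h\le\min\{n^{-1/(2q+1)},1/16\}$. For such $h$ and $0\le j\le J$, put

$$\epsilon=(nh)^{-1/2}=2^{-J},\quad B=h^{-1/4},\quad\delta_j=2^{-j},\quad h_j=h\delta_j^{1-\gamma},\quad H_j=h\delta_j^{1-2\gamma}. \tag{2.2}$$

Fix a nondecreasing $C^\infty$ function $\Psi$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Set $\Psi_j(z)=\Psi(z/\delta_j)$, $\psi_0=\Psi_0$, and $\psi_j=\Psi_j-\Psi_{j-1}$ for $j\ge1$.

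Let $\mu_l^\pm=\int u^lK^\pm(u)\,du$, so that $\mu^\pm_0=1$ and $\mu_1^\pm=0$. Fix bounded functions $R_l$ supported in $[-1,1]$ with $\int u^{l'}R_l(u)\,du=1(l=l')$ for $0\le l,l'<4q$. Define

$$K_j^\pm(x)=\frac1{h_j}K^\pm\Big(\frac x{h_j}\Big)-\sum_{l=2}^{4q-1}\mu_l^\pm\Big(\frac{h_j}{H_j}\Big)^l\frac1{H_j}R_l\Big(\frac x{H_j}\Big), \tag{2.3}$$

$$\Pi(x,z)=\epsilon+h^{-1}Q(x/h)\,[z]_B+40B\,1(|z|>B/16), \tag{2.4}$$

$$W_\theta^\pm(x,z)=\sum_{j=0}^JK_j^\pm(x)\psi_j(z-\theta)\pm C_q\Pi(x,z). \tag{2.5}$$

Here $[z]_B=\max\{-B,\min(z,B)\}$, and $C_q$ is the constant of Theorem 3.1. It depends only on $q$ and the functions just fixed.

*(ii) Limits for given $q$ and $h$.* For $|x|\le1$, let $X_{i(x)}$ be the nearest neighbor of $x$ among $X_1,\dots,X_n$, with ties broken by index. Put $I_i=\{x\in[-1,1]:i(x)=i\}$ and $\Delta=\sup_{|x|\le1}|X_{i(x)}-x|$. Let

$$V_i^\pm(\theta)=\int_{I_i}W_\theta^\pm(x,Z_i)\,dx,\qquad U^\pm(\theta)=\sum_{i=1}^nV_i^\pm(\theta)\pm\Big\{\frac1\epsilon\sum_{i=1}^nV_i^\pm(\theta)^2+\epsilon\log\frac{2^q}\alpha\Big\}. \tag{2.6}$$

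Let $\|W\|$ be the supremum of $|W_\theta^\pm(x,z)|$ over all arguments and both signs. If

$$B\Delta\le\epsilon^2\quad\text{and}\quad4\Delta\|W\|\le\epsilon, \tag{2.7}$$

let $\mathcal C(q,h)$ be the closed interval, possibly empty or unbounded, with lower and upper limits

$$\inf\{\theta\in\epsilon\mathbb Z:U^-(\theta)\le1-p\},\qquad3\epsilon+\sup\{\theta\in\epsilon\mathbb Z:U^+(\theta)\ge1-p\}. \tag{2.8}$$

Otherwise let $\mathcal C(q,h)=\mathbb R$.

*(iii) Choice of $h$.* Let $Z^\dagger(x)$ be the response of the nearest neighbor of $x$ among the remaining $n$ observations, which we call the pilot sample. Let $\hat h_q$ be the largest $h\in\mathcal H_q$ with $Q_hZ^\dagger\le q(nh)^{-1/2}$. The proposed interval is

$$\mathcal C_n=\mathcal C_n(x_0,p)=\bigcap_{q=2}^n\mathcal C(q,\hat h_q), \tag{2.9}$$

where a term is read as $\mathbb R$ if $\hat h_q$ does not exist. Its length is written $|\mathcal C_n|$.

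THEOREM 2.1. *Under* [A0], *for every $n$, $x_0\in[-1,1]$ and $p$,*

$$P\{\xi_0\in\mathcal C_n\mid X_1,\dots,X_{2n}\}\ge1-\alpha.$$

The first bound on the length assumes no smoothness, and allows discrete or singular conditional distributions.

THEOREM 2.2. *Assume* [A0]–[A2]. *For every $\eta>0$ there are $A$ and $n_0$, depending only on $\eta,\alpha,M$ and $(M_\nu)$, such that*

$$\int_{-1}^1\int_0^1P\{|\mathcal C_n(x_0,p)|>An^{-2/5}\}\,dp\,dx_0\le\eta,\qquad n\ge n_0. \tag{2.10}$$

To describe a given point, write $D=D_m$ and let

$$\bar h_n=\sup\{h\in(0,1]:D(h)\le(nh)^{-1/2}\},\qquad\omega_n=(n\bar h_n)^{-1/2}. \tag{2.11}$$

Thus $\omega_n$ balances bias and standard deviation in estimating the concave *mean* at $x_0$; compare Cai, Low and Xia (2013).

THEOREM 2.3. *Assume* [A0]–[A3].

(i) *For every $\tau>0$, $|\mathcal C_n|=O_P(n^\tau\omega_n)$.*

(ii) *If $D(h)\le Lh^s$ on $(0,1]$ for some $L$ and some $s>1$, then $|\mathcal C_n|=O_P(n^{-s/(2s+1)})$.*

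*Both bounds are uniform over laws that satisfy the conditions with the same constants.*

The next result is a lower bound at individual laws.

THEOREM 2.4. *Let the $X_i$ be i.i.d. with a fixed bounded density, and let $\alpha<1/2$. Let $\mathcal I_n$ be any interval that covers $\xi_0$ with probability at least $1-\alpha$ for every law of $\Phi$ in* [A0]. *For each of the following laws and each $\eta>0$, there is $c>0$ such that the stated event has probability at least $1-2\alpha-\eta$ for all large $n$.*

(i) *If $\Phi=\Phi^0+\zeta$, where $\Phi^0$ is a uniformly bounded random concave function and $\zeta$ is an independent nondegenerate normal variable, the event is $|\mathcal I_n|\ge c\,\omega_n$.*

(ii) *If $\Phi(x)=\zeta+\zeta'(x-x_0)$, where $\zeta$ is standard normal and $\zeta'$ is independent and uniform on $[-1,1]$, the event is $|\mathcal I_n|\ge c(n^{-1}\log n)^{1/2}$.*

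Taking $\Phi^0(x)=-x^2$ and $\Phi^0(x)=-|x-x_0|^s$ shows that the orders in Theorems 2.2 and 2.3(ii) are optimal. In case (ii), $\omega_n=n^{-1/2}$, so the factor $n^\tau$ in Theorem 2.3(i) cannot be replaced by a constant.

Finally, these rates do not come from any hidden regularity of the quantile curve.

THEOREM 2.5. *For every $p$ and every Lipschitz function $\mu$ on $\mathcal X$, there is a bounded random straight line $\Phi$ with $\xi_p=\mu$ on $\mathcal X$, for which* [A3] *holds at every point. For the line so obtained with $\mu(x)=|x|$, and a uniform design, the $k$-nearest neighbor bootstrap interval for $\xi_p(0)$ has coverage tending to zero whenever $k/n^{2/3}\to\infty$. This holds for both the percentile and the reflected form.*

At this law $\mathcal C_n$ is valid and has length $O_P(n^{-1/2+\tau})$ for every $\tau>0$.

## 3. UPPER AND LOWER BOUNDS FOR A SINGLE CONCAVE CURVE

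In this section $C$ and $O(\cdot)$ involve only $q$ and the fixed functions. For $h\in\mathcal H_q$, (2.2) gives

$$h^q\le\epsilon\le h^{1/2}\le\tfrac14,\qquad h_j\le H_j\le h,\qquad h_j^2=hH_j\delta_j,\qquad BH_j/\delta_j\le h^{1/4}\le\tfrac12. \tag{3.1}$$

The kernel $K_j^\pm$ is supported in $[-H_j,H_j]$ and has integral 1. Its moments of orders $1,\dots,4q-1$ vanish. Also $\|K_j^\pm\|_1\le C$ and $\|K_j^\pm\|_\infty\le C/h_j$.

The $\psi_j$ are nonnegative and sum to $\Psi_J\le1$. For $j\ge1$, $\psi_j$ is supported in $[\delta_j,4\delta_j]$. The derivative $\psi_j'$ is supported there for all $j\ge0$.

For a function $\phi$, put $\tilde\phi(x)=\phi(X_{i(x)})$. Let $\beta(\phi)$ be the Lebesgue measure of $\{x\in[-1,1]:|\tilde\phi(x)|>B/16\}$.

THEOREM 3.1. *The constant $C_q$ can be chosen so that, whenever $h\in\mathcal H_q$ and $B\Delta\le\epsilon^2$, every concave $\phi$ and every real $\theta$ satisfy*

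$$0\le\pm\Big\{\int_{-1}^1W_\theta^\pm(x,\tilde\phi(x))\,dx-\Psi_J(\phi(0)-\theta)\Big\}\le C\Big\{\epsilon+Q_h\phi+\sum_{j=0}^J\frac{D_\phi(h_j)}{\delta_j}+B\beta(\phi)\Big\}. \tag{3.2}$$

*Proof.* Put $y=\phi(0)-\theta$ and

$$T^\pm=\sum_j\int K_j^\pm(x)\psi_j(\tilde\phi(x)-\theta)\,dx,\qquad\bar\Pi=\int_{-1}^1\Pi(x,\tilde\phi(x))\,dx.$$

The integral in (3.2) is $T^\pm\pm C_q\bar\Pi$.

Suppose first that $\beta(\phi)\ge1/8$. Then $B=-4B+5B\le\bar\Pi\le CB$. Since $J\le4q\log_2B$, we also have $|T^\pm-\Psi_J(y)|\le C(J+1)\le CB$. So (3.2) holds when $C_q$ is large enough.

Suppose from now on that $\beta(\phi)<1/8$. Each of $[\frac12,\frac58]$ and $[\frac78,1]$ contains a point where $|\tilde\phi|\le B/16$. As $\Delta\le1/16$, there are points $u_1\in[\frac7{16},\frac{11}{16}]$ and $u_2\ge\frac{13}{16}$ where $|\phi|\le B/16$. The chord between them has slope at least $-B$, and so do all chords to the left of $u_1$. Arguing in the same way on the negative side, we find that $\phi$ is $B$-Lipschitz and bounded by $B$ on $[-\frac7{16},\frac7{16}]$. In particular,

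$$|\tilde\phi(x)-\phi(x)|\le\epsilon^2\quad(|x|\le2h),\qquad|\phi(x)-\phi(0)|\le\delta_j/2\quad(|x|\le H_j). \tag{3.3}$$

The truncation in (2.4) is inactive for $|x|\le 2h$. By (2.1) and (3.3),

$$\epsilon+D_\phi(h)\le\bar\Pi\le3\epsilon+Q_h\phi+40B\beta(\phi). \tag{3.4}$$

Replacing $\tilde\phi$ by $\phi$ changes $T^\pm$ by at most $C\sum_j\epsilon^2/\delta_j\le C\epsilon$.

Let $b$ be the slope of a supporting line at 0, so $|b|\le B$. Put $r(x)=\phi(x)-\phi(0)-bx$. Then $r$ is concave and

$$0\le-r(x)\le D_\phi(|x|)\le(|x|/h)D_\phi(h),\qquad|x|\le h. \tag{3.5}$$

Let $A^\pm(t)=\int K^\pm(u)r(tu)\,du$ for $0\le t\le h$. Explicitly,

$$A^-(t)=-\tfrac12\int_0^1D_\phi(tu)\,du,\qquad A^+(t)=\int_0^1\{2r(tu/2)-r(tu)\}\,du.$$

The function $w\mapsto2r(w/2)-r(w)$ has derivative $r'(w/2)-r'(w)\ge0$ for almost every $w>0$. Hence

$$A^\pm(0)=0,\qquad\pm A^\pm\text{ is nondecreasing},\qquad|A^\pm(t)|\le CD_\phi(t). \tag{3.6}$$

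Consider the error at level $j$,

$$e_j=\int K_j^\pm(x)\psi_j(\phi(x)-\theta)\,dx-\psi_j(y)-\psi_j'(y)A^\pm(h_j).$$

By (3.3), $e_j=0$ unless $y\in[\delta_j/2,9\delta_j/2]$. This leaves at most four values of $j$. For these, write $\psi_j(\phi(x)-\theta)=\psi_j(y+bx)+v_j(x)$. The mean value theorem gives, for $|x|\le H_j$,

$$|v_j(x)|\le C|r(x)|/\delta_j,\qquad|v_j(x)-\psi_j'(y)r(x)|\le CB|x|\,|r(x)|/\delta_j^2.$$

We bound three contributions to $e_j$, using (3.1) and (3.5).

(a) By Taylor's formula and the vanishing moments,

$$\Big|\int K_j^\pm(x)\psi_j(y+bx)\,dx-\psi_j(y)\Big|\le C(BH_j/\delta_j)^{4q}\le C\epsilon.$$

(b) The integral of $v_j$ against the first term of (2.3) differs from $\psi_j'(y)A^\pm(h_j)$ by at most

$$C\frac{Bh_j^2}{h\delta_j^2}D_\phi(h)=C\frac{BH_j}{\delta_j}D_\phi(h)\le CD_\phi(h).$$

(c) The sum in (2.3) has $L^1$ norm at most $C(h_j/H_j)^2$. Its integral against $v_j$ is therefore bounded by

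$$C\Big(\frac{h_j}{H_j}\Big)^2\frac{H_j}{h\delta_j}D_\phi(h)=CD_\phi(h).$$

Summing over $j$,

$$T^\pm-\Psi_J(y)=\sum_{j=0}^J\psi_j'(y)A^\pm(h_j)+O(\epsilon+D_\phi(h)). \tag{3.7}$$

Set $h_{J+1}=0$ and sum by parts:

$$\pm\sum_{j=0}^J\psi_j'(y)A^\pm(h_j)=\pm\sum_{j=0}^J\Psi_j'(y)\{A^\pm(h_j)-A^\pm(h_{j+1})\}. \tag{3.8}$$

The right side is nonnegative by (3.6), because $\Psi_j'\ge0$ and $h_j$ decreases. The left side is at most $C\sum_jD_\phi(h_j)/\delta_j$. By (3.4), $C_q\bar\Pi$ dominates the remainder in (3.7) when $C_q$ is large enough. Both inequalities in (3.2) follow. ∎

**Proof of Theorem 2.1.** Let $\mathcal F$ be the σ-field generated by all the covariates and the pilot responses. Condition on $\mathcal F$ and fix $q$. We may assume that $h=\hat h_q$ exists and that (2.7) holds. Put $F(\theta)=E\Psi_J(\Phi(0)-\theta)$, where $\Phi$ is an independent copy of the curves. Then

$$P\{\Phi(0)\ge\theta+2\epsilon\}\le F(\theta)\le P\{\Phi(0)>\theta+\epsilon\}. \tag{3.9}$$

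The $V_i^\pm(\theta)$ are independent, and $|V_i^\pm(\theta)|\le2\Delta\|W\|\le\epsilon/2$. Since all the curves have the same law,

$$\sum_iEV_i^\pm(\theta)=E\int_{-1}^1W_\theta^\pm(x,\tilde\Phi(x))\,dx. \tag{3.10}$$

By Theorem 3.1, $\sum_iEV_i^-(\theta)\le F(\theta)\le\sum_iEV_i^+(\theta)$.

We use the inequality $e^{u-u^2}\le1+u$ for $u\ge-1/2$, as in Cesa-Bianchi, Mansour and Stoltz (2007). It gives

$$E\exp\sum_i\{\mp V_i^\pm/\epsilon-(V_i^\pm/\epsilon)^2\}\le\prod_i(1\mp EV_i^\pm/\epsilon)\le\exp\{\mp F(\theta)/\epsilon\}.$$

By Markov's inequality, each of the events $U^+(\theta)<F(\theta)$ and $U^-(\theta)>F(\theta)$ has probability at most $\alpha2^{-q}$.

Let $\theta_0$ be the largest point of $\epsilon\mathbb Z$ not exceeding $\xi_0$. By (3.9), $F(\theta_0)\le1-p\le F(\theta_0-2\epsilon)$. With probability at least $1-\alpha2^{1-q}$, therefore, $U^-(\theta_0)\le1-p\le U^+(\theta_0-2\epsilon)$. On that event the limits (2.8) enclose $[\theta_0,\theta_0+\epsilon]$, which contains $\xi_0$. Finally, $\sum_{q\ge2}\alpha2^{1-q}=\alpha$. ∎

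## 4. PROOFS OF THEOREMS 2.2 THROUGH 2.5

Until the end of the proof of Theorem 2.2 we assume [A0]–[A2]. Constants, and the meaning of "large $n$", depend on the law only through the constants in the conditions.

Let $\lambda(x)$ be the length of $I_{i(x)}$. Then

$$P\{\Delta>(\log n)^2/n\}\to0,\qquad E\lambda(x)\le C/n\quad(|x|\le1). \tag{4.1}$$

The first statement is a union bound over a partition of $[-1,1]$ into intervals of length about $(\log n)^2/(2n)$. For the second, the cell of $x$ can extend a distance $u$ to one side only if the intervening open interval contains at most one design point. Hence $E\lambda(x)\le2\int_0^2P\{\mathrm{Bin}(n,u/M)\le1\}\,du\le4M/n$. The same bounds hold for the pilot sample.

**Lemma 4.1.** *There is $C_0$, not depending on $q$, such that for each $q\ge2$ and all large $n$ the following holds with probability at least $1-C_0/q^2$. The bandwidth $h=\hat h_q$ exists, and with $\epsilon=(nh)^{-1/2}$,*

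$$\epsilon\le4\omega_n+2n^{-q/(2q+1)},\qquad D(h)\le Q_hm\le2q\epsilon. \tag{4.2}$$

*Proof.* In this proof $C$ does not depend on $q$. Write $\epsilon_h=(nh)^{-1/2}$. The function $m$ is concave and bounded, and so is Lipschitz on $[-1,1]$. In particular $\bar h_n\ge cn^{-1/3}$.

Work on the event that the pilot design has $\Delta\le(\log n)^2/n$. Given that design, $Q_hZ^\dagger$ has mean $Q_hm+O(\Delta)$. By independence and the Cauchy–Schwarz inequality, its variance is at most $M_2h^{-2}\int_{-2h}^{2h}\lambda$. By (4.1), the mean square of $Q_hZ^\dagger-Q_hm$ on this event is at most $C\epsilon_h^2$.

Let $h^\circ$ be the largest number $4^J/n$ not exceeding $\min\{\bar h_n/4,n^{-1/(2q+1)}\}$. It belongs to $\mathcal H_q$ for large $n$, and $Q_{h^\circ}m\le D(2h^\circ)\le\epsilon_{h^\circ}$. By Chebyshev's inequality, $\hat h_q$ exists and is at least $h^\circ$, except with probability $C/q^2$. This gives the first bound in (4.2).

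If $Q_hm>2q\epsilon_h$, then $h$ can be selected only if $Q_hZ^\dagger<Q_hm/2$. This has probability at most $C(\epsilon_h/Q_hm)^2$. By (2.1), the ratio $Q_hm/\epsilon_h$ at least doubles when $h$ is replaced by $4h$. These probabilities therefore sum to at most $C/q^2$. ∎

For $h=\hat h_q$, define

$$\rho=\epsilon+\sum_{j=0}^J\frac{D(h_j)}{\delta_j},\qquad\pi_j(\theta)=P\{|\Phi(0)-\theta|\le5\delta_j\},\qquad d_\theta=\min(|\theta-\xi_0|,1).$$

Note that $n^{-1/2}\le\epsilon\le n^{-1/4}$ and $B\le\epsilon^{-1/2}$.

**Lemma 4.2.** *Suppose that* (4.2) *holds. Then $\rho\le C\epsilon^{1-\gamma}\le Cn^{1/q}\omega_n$. If also $D(t)\le Lt^s$ on $(0,1]$, $q\ge s$ and $3s\gamma<s-1$, then $\rho\le Cn^{-s/(2s+1)}$.*

*Proof.* We have $D(h_j)/\delta_j\le\delta_j^{-\gamma}D(h)\le2q\epsilon\delta_j^{-\gamma}$, so $\rho\le C\epsilon^{1-\gamma}$. Since $\omega_n\ge n^{-1/2}$, (4.2) gives $\epsilon\le6n^{1/(4q+2)}\omega_n$. Also $\epsilon^{-\gamma}\le n^{1/(8q)}$. This proves the first claim.

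For the second, put $r_n=n^{-s/(2s+1)}$ and $t=\epsilon/r_n$. Then $\omega_n\le Cr_n$, so $t\le C$ by (4.2). Moreover $h^s=t^{-2s}r_n$. Therefore

$$\frac{D(h_j)}{\delta_j}\le Cr_n\min\{t\delta_j^{-\gamma},\ t^{-2s}\delta_j^{s-1-s\gamma}\}\le Cr_n\,\delta_j^{(s-1-3s\gamma)/(2s+1)}.$$

The last step takes the geometric mean with weights $2s/(2s+1)$ and $1/(2s+1)$. The exponent of $\delta_j$ is positive, so the sum over $j$ is at most $Cr_n$. ∎

**Lemma 4.3.** *Fix $\eta>0$ and $q\ge2$ with $C_0/q^2\le\eta$. There is a constant $C_1$ and, for large $n$, an event $\mathcal E\in\mathcal F$ of probability at least $1-3\eta$, neither depending on $p$, such that* (4.2) *and the following hold on $\mathcal E$. Put*

$$a(\theta)=C_1\epsilon\sum_{j=1}^J\delta_j^{\gamma/2-1}\pi_j(\theta). \tag{4.3}$$

*For each $\Lambda\ge1$ there is a constant $A$ such that, if $|\xi_0|\le\Lambda$ and*

$$|F(\theta)-(1-p)|-a(\theta)\ge d_\theta/\Lambda-\Lambda\epsilon\quad\text{for all }\theta\in\epsilon\mathbb Z\text{ with }|\theta-\xi_0|\ge4\epsilon, \tag{4.4}$$

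*then $P\{|\mathcal C_n|>A\rho\mid\mathcal F\}\le\eta$ for large $n$.*

*Proof.* Let $\Gamma_0=h^{-2}\int_{-2h}^{2h}\lambda$ and $\Gamma_j=\int\lambda\{(K_j^+)^2+(K_j^-)^2\}$ for $j\ge1$. Given the pilot sample, (4.1) shows that $\Gamma_j$ has mean at most $C/(nh_j)=C\epsilon^2\delta_j^{\gamma-1}$. Let $\mathcal E$ be the event that (4.2) holds, $\Delta\le(\log n)^2/n$, and

$$\Gamma_j\le C'\epsilon^2\delta_j^{\gamma/2-1},\qquad0\le j\le J. \tag{4.5}$$

By Lemma 4.1 and Markov's inequality, $P(\mathcal E)\ge1-3\eta$ if $C'$ and $n$ are large. We have

$$\|W\|\le C(h_J^{-1}+B/h)\le Cn\epsilon^{1+\gamma},\qquad\epsilon^2/B=h^{-3/4}/n,$$

so (2.7) holds on $\mathcal E$ for large $n$. From now on we work on $\mathcal E$, conditionally on $\mathcal F$.

Condition [A2] with $\nu=8q$ gives $P\{|\Phi(x)|>B/16\}\le Ch^{2q}\le C\epsilon^2$. Hence $E\beta(\Phi)\le C\epsilon^2$. By (3.2), (3.10) and (4.2),

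$$\Big|\sum_iEV_i^\pm(\theta)-F(\theta)\Big|\le C\rho. \tag{4.6}$$

Next we bound the second moments. By the Cauchy–Schwarz inequality,

$$\sum_iEV_i^\pm(\theta)^2\le\int_{-1}^1\lambda(x)\,EW_\theta^\pm(x,\tilde\Phi(x))^2\,dx,\qquad\Big(\sum_jK_j^\pm\psi_j\Big)^2\le\sum_j(K_j^\pm)^2\psi_j.$$

Let $j\ge1$ and $|x|\le H_j$. If $\beta(\Phi)<1/8$ and $\psi_j(\tilde\Phi(x)-\theta)\ne0$, then $|\Phi(0)-\theta|\le5\delta_j$ by (3.3). Thus $E\psi_j(\tilde\Phi(x)-\theta)\le\pi_j(\theta)+C\epsilon^2$. The level $j=0$ and the term $\Pi$ contribute at most $C(\Gamma_0+\Delta B^2\epsilon^2)\le C\epsilon^2$. By (4.5), for a suitable $C_1$,

$$\frac3\epsilon\sum_iEV_i^\pm(\theta)^2\le C\epsilon+a(\theta). \tag{4.7}$$

For $|u|\le1/2$ we have $e^{u+u^2}\le1+u+3u^2$. Apply this to $u=\pm V_i^\pm/\epsilon$. Independence, (4.6), (4.7) and Markov's inequality give, for every $w$,

$$P\{\pm(U^\pm(\theta)-F(\theta))\ge w\}\le\exp\{-(w-C\rho-a(\theta))/\epsilon\}. \tag{4.8}$$

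Let $A'\ge4$. Call $\theta\in\epsilon\mathbb Z$ *misplaced* if $\theta\ge\xi_0+A'\rho$ and $U^+(\theta)\ge1-p$, or if $\theta\le\xi_0-A'\rho$ and $U^-(\theta)\le1-p$. By (3.9), $F(\theta)\le1-p$ in the first range and $F(\theta)\ge1-p$ in the second. Take $w=|F(\theta)-(1-p)|$ in (4.8). Since $\epsilon\le\rho\le C\epsilon^{1-\gamma}\to0$, (4.4) shows that $\theta$ is misplaced with probability at most $\exp\{-d_\theta/(2\Lambda\epsilon)\}$, when $A'$ and then $n$ are large.

With probability at least $1-C/n$, all of $|Z_1|,\dots,|Z_n|$ are at most $n$. In that case $U^\pm$ is constant on $[n,\infty)$ and on $(-\infty,-n-2]$, so it suffices to consider $|\theta|\le n+3$. The probability that some point is misplaced is thus at most

$$C/n+C\Lambda e^{-A'/(2\Lambda)}+C(n/\epsilon)e^{-1/(2\Lambda\epsilon)}.$$

This is below $\eta$ for large $A'$ and $n$. If no point is misplaced, (2.8) gives $|\mathcal C_n|\le(2A'+3)\rho$. ∎

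**Proof of Theorem 2.3.** By (3.9), the lower bound in [A3] implies

$$|F(\theta)-(1-p)|\ge d_\theta/(2M),\qquad|\theta-\xi_0|\ge4\epsilon. \tag{4.9}$$

The upper bound in [A3] gives $\pi_j(\theta)\le C(\delta_j+d_\theta)$, and so $a(\theta)\le C\epsilon+C\epsilon^{\gamma/2}d_\theta$. Also $|\xi_0|\le M_1/\min(p,1-p)$. Thus Lemma 4.3 applies for large $n$, and $|\mathcal C_n|\le A\rho$ holds together with (4.2) with probability at least $1-4\eta$. We may take $q$ as large as we wish, so both assertions follow from Lemma 4.2. ∎

**Proof of Theorem 2.2.** We use the Hardy–Littlewood maximal inequality. For a finite measure $\kappa$ on the line, it states that the set of $x$ with $\sup_{t>0}\kappa[x-t,x+t]/t>L$ has Lebesgue measure at most $C\kappa(\mathbb R)/L$. Fix $\eta<1/4$.

First take $\kappa=-m''$, restricted to $[-2,2]$ in the original coordinates. Its mass is at most $CM_1$. At the point $x_0$ we have $D(t)\le t\,\kappa[x_0-t,x_0+t]$ for $t\le1$. Hence there is $L$ such that $D(t)\le Lt^2$ on $(0,1]$, for all $x_0$ outside a set of measure $\eta$. Fix such an $x_0$, and take $q$ and $\mathcal E$ as in Lemma 4.3. Lemma 4.2 with $s=2$ gives $\rho\le Cn^{-2/5}$ on $\mathcal E$. It remains to verify (4.4) for most $p$.

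The function $u\mapsto\xi_u(x_0)$ is nondecreasing and bounded by $2M_1/\eta$ on $[\eta/2,1-\eta/2]$. Apply the maximal inequality to its Stieltjes measure on $[\eta,1-\eta]$. We obtain $L'$ such that every $p$ outside a set of measure $5\eta$ lies in $[2\eta,1-2\eta]$ and satisfies

$$|\xi_u(x_0)-\xi_p(x_0)|\le L'|u-p|,\qquad|u-p|\le\eta.$$

For such $p$ and any $z\ne\xi_0$, put $t=\min\{\eta,|z-\xi_0|/(2L')\}$. If $z>\xi_0$, then $\xi_{p+t}(x_0)<z$, so $G(z)\ge p+t$. If $z<\xi_0$, then $\xi_{p-t}(x_0)>z$, so $G(z)<p-t$. Thus the lower bound in [A3] holds, and with it (4.9), with a constant depending only on $\eta$ and $M_1$.

The upper bound in [A3] may fail, and we control $a(\theta)$ by summing over $\theta$ instead. Let $a'(\theta)$ be the part of (4.3) with $j>j_0$. The remaining part is at most $C2^{j_0}\epsilon$. Since $\sum_{\theta\in\epsilon\mathbb Z}\pi_j(\theta)\le11\delta_j/\epsilon$,

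$$\sum_{\theta\in\epsilon\mathbb Z}a'(\theta)\le11C_1\sum_{j>j_0}\delta_j^{\gamma/2}\le\eta/4$$

for a large fixed $j_0$. Neither $F$ nor $a'$ depends on $p$. So, outside a further set of $p$ of measure at most $\eta$,

$$|F(\theta)-(1-p)|\ge2a'(\theta)\quad\text{for all }\theta\in\epsilon\mathbb Z.$$

Averaging this inequality and (4.9) gives (4.4), with a constant $\Lambda$ that does not depend on $x_0$ or $p$.

By Lemma 4.3, $\int_0^1P\{|\mathcal C_n|>An^{-2/5}\mid\mathcal F\}\,dp\le7\eta$ on $\mathcal E$, for a suitable $A$. By Fubini's theorem, the left side of (2.10) is at most $\eta+2(3\eta+7\eta)$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2.4.** In each case we find, for small $t>0$, a second law satisfying [A0] whose data distribution has Kullback–Leibler divergence at most $Ct^2$ from the first. By Pinsker's inequality, $\mathcal I_n$ then contains both quantiles with probability at least $1-2\alpha-Ct$ under the first law. It remains to bound the distance between the quantiles from below.

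(i) If $\bar h_n\ge1/2$, subtract $tn^{-1/2}$ from every curve. The normal component gives the divergence bound, and the quantile moves by at least $t\omega_n/\sqrt2$.

Otherwise put $h=2\bar h_n$ and $\epsilon=(nh)^{-1/2}=\omega_n/\sqrt2$, so that $D(h)>\epsilon$. On $[-h,h]$, let $\Upsilon$ be the excess of $\Phi^0$ over its chord, and put $\Upsilon=0$ elsewhere. By concavity, $0\le\Upsilon\le2\Upsilon(0)=D_{\Phi^0}(h)$. Replace $\Phi^0$ by $\Phi^0-\{t\epsilon/D(h)\}\Upsilon$. For $t\le1$ this curve is concave and obeys the same bound, say $M'$, as $\Phi^0$.

Let $\varphi$ be the density of $\zeta$. The conditional density of $Z$ is unchanged for $|x|>h$. For $|x|\le h$ it changes by at most $t\epsilon\sup_{|u|\le M'}|\varphi'(z-u)|$, and it is at least $\inf_{|u|\le M'}\varphi(z-u)$. The conditional $\chi^2$ divergence is therefore at most $Ct^2\epsilon^2$. The total Kullback–Leibler divergence is at most $Cnh\,t^2\epsilon^2=Ct^2$.

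At $x=0$ the curves are lowered by $t\epsilon/2$ on average, so $G(\xi_0)$ increases by at least $ct\epsilon$. The new density is bounded, and hence the quantile moves by at least $ct\omega_n$.

(ii) Let $u(z)=z^{-1}1(n^{-1/4}\le|z|\le1)$ and $\sigma=t(n\log n)^{-1/2}$. Add $\sigma u(\cdot-\xi_0)$ to the density of $\zeta$. For large $n$ the result is a uniformly bounded probability density. The value $G(\xi_0)$ decreases by $\sigma(\log n)/4$, so the quantile moves by at least $ct(n^{-1}\log n)^{1/2}$.

The conditional density at $x\ne0$ changes by $\sigma(u*v_x)(\cdot-\xi_0)$, where $v_x$ is the uniform density on $[-|x|,|x|]$. This change is supported in a fixed compact set, on which the original density is bounded below. The Fourier transform of $u$ is a difference of sine integrals, and is bounded uniformly in $n$. By Young's inequality and Plancherel's theorem,

$$\|u*v_x\|_2^2\le C\min(n^{1/4},|x|^{-1}).$$

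The integral of this bound over the design is $O(\log n)$. The total divergence is thus at most $Cn\sigma^2\log n=Ct^2$. ∎

**Proof of Theorem 2.5.** Extend $\mu$ to $\mathbb R$ with Lipschitz constant $L$, and put $w=7/\min(p,1-p)$. Let $U$ be uniform on $[-pw,(1-p)w]$, and let $S$ be an independent symmetric random sign. Define

$$\Phi(x)=\mu(-SU)+(L+1)(U+Sx).$$

Given $S$, this is an increasing function of $U$ with slopes in $[1,2L+1]$, and it equals $\mu(x)$ at $U=-Sx$. Hence

$$P\{\Phi(x)\le\mu(x)\}=E(p-Sx/w)=p.$$

The density of $\Phi(x)$ is at most $1/w$ everywhere, and at least $1/\{w(2L+1)\}$ within distance 4 of $\mu(x)$. This proves the first assertion.

Now let $\mu(x)=|x|$, and condition on the design. Let $\bar G$ be the average of the conditional d.f.'s at the $k$ nearest neighbors of 0, and let $\bar\xi$ be its $p$-quantile. By the density bounds, $\bar\xi$ is a weighted mean of the $k$ distances $|X_i|$, with weights comparable to $1/k$. Thus $\bar\xi\ge ck/n$ with probability tending to one.

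The empirical d.f. of the $k$ responses and its bootstrap version both have mean $\bar G$ and variance at most $1/k$. The density of $\bar G$ is bounded below near $\bar\xi$. By Chebyshev's inequality, the sample quantile and its bootstrap version both equal $\bar\xi+O_P(k^{-1/2})$. The same is then true of the endpoints of either bootstrap interval. Since $k^{-1/2}=o(k/n)$, both endpoints exceed $\xi_p(0)=0$ with probability tending to one. ∎

## 5. REMARKS

1. Convex curves are handled by changing the sign of the response and replacing $p$ by $1-p$, since the proof of Theorem 2.1 applies to any fixed $p$-quantile of $G$. Suppose instead that $\Phi(x)-Lx^2/2$ is concave for a known $L$. Subtracting $L(X_i-x_0)^2/2$ from $Z_i$ then restores [A0] and leaves $\xi_0$ unchanged. A one-sided bound on individual curvature is therefore enough for Theorems 2.1 and 2.3, with $D$ computed from the adjusted mean.

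2. Condition [A0] neither implies nor follows from the smoothness conditions of Gangopadhyay and Sen (1988). The example in Theorem 2.5 violates those conditions and does not contradict their results. It covers their choices $k\asymp n^{4/5-2\delta}$ with $0<\delta<1/15$.

3. The interval is conservative, and the constants $C_q$ have not been optimized. The theorems establish coverage and orders of length. Short intervals at moderate sample sizes would require a sharper choice of weight functions in (3.2).

4. For the straight lines of Theorem 2.4(ii), our bounds leave a gap between $(n^{-1}\log n)^{1/2}$ and $n^{-1/2+\tau}$. Boundary points and several covariates are not treated.

## REFERENCES

(1) Armstrong, T.B. and Kolesár, M. (2020). Simple and honest confidence intervals in nonparametric regression. *Quant. Econ.* 11, 1-39.

(2) Beran, R., Feuerverger, A. and Hall, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.* 24, 2569-2592.

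(3) Bugni, F.A., Canay, I.A. and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

(4) Cai, T.T., Low, M.G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722-750.

(5) Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66, 321-352.

(6) Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* 9, 423-449.

(7) Dümbgen, L. (2007). Confidence bands for convex median curves using sign-tests. *IMS Lecture Notes Monogr. Ser.* 55, 85-100.

(8) Fan, Y. and Liu, R. (2016). A direct approach to inference in nonparametric and semiparametric quantile models. *J. Econometrics* 191, 196-216.

(9) Gangopadhyay, A.K. and Sen, P.K. (1988). Bootstrap confidence intervals for conditional quantile functions. Report No. 1765, University of North Carolina, Chapel Hill.

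(10) Gasser, T. and Müller, H.-G. (1979). Kernel estimation of regression functions. *Lecture Notes in Math.* 757, 23-68.

(11) Giles, M.B., Nagapetyan, T. and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. *SIAM/ASA J. Uncertain. Quantif.* 3, 267-295.

(12) Goldman, M. and Kaplan, D.M. (2017). Fractional order statistic approximation for nonparametric conditional quantile inference. *J. Econometrics* 196, 331-346.

(13) Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* 26, 2790-2814.

(14) Horowitz, J.L. and Krishnamurthy, A. (2018). A bootstrap method for constructing pointwise and uniform confidence bands for conditional quantile functions. *Statist. Sinica* 28, 2609-2632.

(15) Low, M.G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547-2554.

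(16) Manski, C.F. (1997). Monotone treatment response. *Econometrica* 65, 1311-1334.

(17) Yu, K. and Jones, M.C. (1998). Local linear quantile regression. *J. Amer. Statist. Assoc.* 93, 228-237.
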